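# Tight Dimension-Free Complexity of Certified Level Adjustment for the Polyak Stepsize on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-guided methods replace the optimal value in the Polyak stepsize by a level that is certified to be a lower bound. Liu, Bragin, Chen and Guan proposed such a method, PSADLA, and suggested that a tighter detector could accelerate it. We determine the worst-case complexity of this approach on compact feasible sets.

If the relaxation factors are bounded away from zero, every rule with certified levels needs order $\varepsilon^{-1}$ iterations at a sharp minimum and order $\varepsilon^{-2}$ at weak sharp minima. Polyak's method converges linearly in both cases. For deterministic rules with relaxation factors at most 2 and no level below the initial one, the order is $\varepsilon^{-3/2}$ for Lipschitz strongly convex functions. It is $\varepsilon^{-1/2}$ for smooth strongly convex functions whose unconstrained minimizer is feasible. These lower bounds use a dimension of the order of the iteration count and condition numbers above a constant.

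All four bounds are matched, up to factors depending only on the relaxation parameters, by PSADLA with the feasible set included in its detector. A detector that stores one inequality also matches them. Two planar examples show that PSADLA can fail to converge if the feasible set is omitted, and that it has no uniform rate on unbounded domains.

**Keywords: convex optimization; Polyak stepsize; level adjustment; lower bounds; growth conditions**

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal X, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex. Except in Section 5, $\mathcal X$ is a compact convex set of diameter at most $D$. Let $f^\star$ be the optimal value and $\mathcal X^\star$ the solution set. From $x^0\in\mathcal X$, the subgradient method computes
$$x^{k+1}=P_{\mathcal X}(x^k-s^kg^k), \tag{2}$$
and stops if $g^k=0$. The starting point and the oracle that selects $g^k\in\partial f(x^k)$ are part of the problem. We write
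$$\Delta_k=f(x^k)-f^\star,\qquad N(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\}.$$

**Assumption 1.1.** There are $x^\star\in\mathcal X^\star$ and a convex nondecreasing $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ such that $f(x)-f^\star\ge h(\|x-x^\star\|)$ on $\mathcal X$.

We put $\rho(\varepsilon)=\max\{t\in[0,D]:h(t)\le\varepsilon\}$. The choice $h=0$ is always allowed. A sharp minimum corresponds to $h(t)=\mu t$, and $\sigma$-strong convexity gives $h(t)=\sigma t^2/2$.

**Assumption 1.2.** Either (a) all subgradients at points of $\mathcal X$ have norm at most $G$, or (b) $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$ and $\nabla f(x^\star)=0$.

The Polyak stepsize with level $\bar f_k$ and relaxation factor $\gamma_k$ is
$$s^k=\gamma_k\frac{f(x^k)-\bar f_k}{\|g^k\|^2}. \tag{3}$$
With $\bar f_k=f^\star$, it exploits growth without knowing $h$ [3, 4]. We suppose that only a lower bound $\bar f_0<f^\star$ is given, and write $\delta_0=f^\star-\bar f_0$.

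Building on Bragin and Tucker [2], Liu, Bragin, Chen and Guan [1] proposed the following level adjustment, called PSADLA. Fix $0<\gamma<\bar\gamma<2$, and set $\gamma_k=\gamma$ and $q=\gamma/\bar\gamma$. Iteration $k$ adds the inequality
$$(g^k)^\top(x^k-x)\ge s^k\|g^k\|^2/\bar\gamma \tag{4}$$
to a system called the Polyak Stepsize Violation Detector (PSVD). When the system becomes infeasible, it is emptied and the level becomes
$$\bar f_{k+1}=q\bar f_k+(1-q)\min_i f(x^i), \tag{5}$$
where $i$ ranges over the iterations that used the old level. Every level is a lower bound on $f^\star$, so the method also certifies its accuracy. The analysis in [1] is asymptotic, and tightening the detector is proposed there as a route to faster convergence.

To ask how much any detector can achieve, consider the cutting-plane bound
$$\Lambda_k=\max\Big\{\bar f_0,\ \min_{x\in\mathcal X}\max_{i\le k}\big[f(x^i)+(g^i)^\top(x-x^i)\big]\Big\}.$$
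Lemma 2.1 shows that convexity and the observed data certify no higher level. Hence every method (3) with certified levels and $\gamma_k\ge\gamma>0$ satisfies
$$s^k\ge\gamma\,\frac{f(x^k)-\Lambda_k}{\|g^k\|^2}\qquad\text{for all }k. \tag{6}$$
Condition (6) allows unlimited memory, non-monotone levels and variable relaxation factors. With a smaller $\gamma$, it also covers levels that combine the best value found with a fixed positive weight on a certified bound, as in [6, 7].

Level methods driven by lower bounds have the classical estimate $O(G^2D^2/\varepsilon^2)$ [6, 7], which is optimal without growth [8]. Ouyang et al. [9] give a rate of order $k^{-1/2}$ for a damped distributed version of PSADLA. On the negative side, Orabona and D'Orazio [10] exhibit cycling under a fixed underestimate of $f^\star$. He et al. [11] construct worst cases for the exact level. Wang [12] proves black-box lower bounds under error bounds, which Polyak's method with the exact level attains. None of these results separates adaptively certified levels from the exact level.

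Other approaches avoid (6). The levels of Goffin and Kiwiel [5] may exceed $f^\star$. So may those of Hazan and Kakade [4], whose restart scheme recovers their exact-level rates up to a logarithmic factor. Weraarchakul and Zheng [13] use the growth constants in place of $f^\star$.

Our results are summarized below. To our knowledge, the lower bounds in the last column are new, as are the matching upper bounds for PSADLA.

| Problem class | Exact level [3, 4] | Certified levels |
|---|---|---|
| Lipschitz, sharp minimum | $O\big(\frac{G^2}{\mu^2}\log\frac{GD}{\varepsilon}\big)$ | $\Theta\big(\frac{G^2D}{\mu\varepsilon}\big)$ |
| Lipschitz, strongly convex | $O\big(\frac{G^2}{\sigma\varepsilon}\big)$ | $\Theta\big(\frac{G^2D}{\sigma^{1/2}\varepsilon^{3/2}}\big)$ |
| Smooth, strongly convex | $O\big(\frac L\sigma\log\frac{LD^2}{\varepsilon}\big)$ | $\Theta\big(\frac{LD}{\sqrt{\sigma\varepsilon}}\big)$ |
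| Lipschitz, $f-f^\star\ge\mu\operatorname{dist}(\cdot,\mathcal X^\star)$ | $O\big(\frac{G^2}{\mu^2}\log\frac{GD}{\varepsilon}\big)$ | $\Theta\big(\frac{G^2D^2}{\varepsilon^2}\big)$ |

The constants depend only on $\gamma$ and $\bar\gamma$. The lower bounds require high dimension and small $\varepsilon$, with $G/\mu$, $G/(\sigma D)$ or $L/\sigma$ above a constant. The theorems give the admissible ranges of $\delta_0$.

There are four contributions. First, for each growth function of slope at most $G/384$, one explicit Lipschitz problem forces $\Omega(G^2D\rho(\varepsilon)/\varepsilon^2)$ iterations for every stepsize sequence satisfying (6), including random ones. Second, we obtain the two strongly convex rows for deterministic rules that also have $\gamma_k\le2$ and $\bar f_k\ge\bar f_0$. Third, we match all four rows by PSADLA with $x\in\mathcal X$ added to the detector, and by a one-inequality version of it. Thus tightening the detector from the observed data gains at most a constant factor in the worst case. Fourth, we show that convergence can fail without the constraint $x\in\mathcal X$, and that the dependence on $D$ is already present in the plane.

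Sections 2 and 3 contain the lower bounds, Section 4 the upper bounds, and Section 5 the planar examples. Section 6 discusses limitations.

## 2 Lower Bound for Polyak Stepsizes with Certified Levels

Subsection 2.1 constructs the hard function, Subsection 2.2 explains it, and Subsection 2.3 proves the lower bound.

### 2.1 A Hard Function for All Level Rules

We first justify (6).

**Lemma 2.1.** *Suppose a rule computes its stepsizes and levels from $\mathcal X$, $x^0$, $\bar f_0$ and the oracle answers. If it guarantees $\bar f_k\le f^\star$ on every convex problem with $\bar f_0<f^\star$, then $\bar f_k\le\Lambda_k$.*

*Proof.* We have $\Lambda_k\le f^\star$, and there is nothing to prove if equality holds. Otherwise take $\tau\in(\Lambda_k,f^\star)$. The maximum of $\tau$ and the linearizations at $x^0,\dots,x^k$ is convex and admits the same oracle answers. Its minimum over $\mathcal X$ is $\tau>\bar f_0$. Hence $\bar f_k\le\tau$. Let $\tau\downarrow\Lambda_k$. ∎

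Fix $\gamma\in(0,2]$ and parameters
$$a=\gamma/12,\qquad R\ge4,\qquad \theta\in[1/R,1/2],\qquad 0<b\le aR/4,\qquad T=\lfloor bR/3\rfloor .$$
Write $x=(y,u)$ with $y=(y_0,\dots,y_{T+1})$ and $u\in\mathbb R$. Let $\mathcal X$ be the ball of radius $R$ about the origin, and let $x^0=(Re_0,0)$. Define the convex functions
$$\nu_j(y)=\|(y_0,\dots,y_j)\|+y_{j+1},\qquad \nu(y)=\max_{0\le j\le T}\nu_j(y),$$
$$\Phi(y,u)=\max\Big\{\nu(y)+\frac uR,\ \ 2\nu(y)+\frac{2|u|}R-3\Big\},\qquad F=\Phi+\theta\max\{\Phi,0\}^2. \tag{7}$$
The oracle selects the smallest maximizing index $j$, prefers the first branch of $\Phi$ in a tie, and uses $\operatorname{sign}0=1$. Revealing one coordinate per query is the device of Nemirovski and Yudin [8].

Put $r=\|y\|$ and $\hat y=y/r$. For $0\le k\le T$, call $x\in\mathcal X$ **$k$-regular** if
$$y_i=0\ \ (i>k),\qquad \nu_j(y)<r\ \ (j<k),\qquad r\ge a,\qquad R|u|\le r+3k. \tag{8}$$
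The point $x^0$ is $0$-regular. At a $k$-regular point, $\nu(y)=r$ and the smallest maximizing index is $k$. The oracle therefore returns
$$g=m\alpha\,(v,\zeta/R),\qquad v=\hat y+e_{k+1},\qquad m=1+2\theta\max\{\Phi(x),0\}.$$
Here $(\alpha,\zeta)=(1,1)$ on the first branch and $(\alpha,\zeta)=(2,\operatorname{sign}u)$ on the second.

**Lemma 2.2.** *Let $x$ be $k$-regular.*

*(i) We have $|u|\le r+b$ and $r/2\le\Phi(x)\le2r$.*

*(ii) The linearization $F(x)+g^\top(\cdot-x)$ is at most $-1$ at $z=(0,-R)$, and at most $-\theta\Phi(x)^2$ at the origin.*

*(iii) Suppose $k<T$ and $s\ge\gamma(F(x)+1)/\|g\|^2$, and put $t=sm\alpha$. Then $t\ge a\max\{1,r\}$, and $x^+=P_{\mathcal X}(x-sg)$ is $(k+1)$-regular. Moreover, $r^+\ge t$ if the projection is inactive and $r^+\ge R/2$ if it is active. In both cases $r^+\ge r/2$.*

*Proof.* We abbreviate $\Phi(x)$ and $F(x)$ to $\Phi$ and $F$.

(i) By (8), $|u|\le r/R+b$. Thus $|u|/R\le r/16+a/4\le r/2$, so the first branch lies in $[r/2,3r/2]$. The second is at most $2r-1$ because $|u|\le R$.

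(ii) The linearization of $\Phi$ at $x$ is
$$\ell(y',u')=\alpha\,(v^\top y'+\zeta u'/R)-3(\alpha-1), \tag{9}$$
and that of $F$ is $m\ell-\theta\Phi^2$. On either branch $\ell(z)\le-1$ and $\ell(0)\le0$. Since $m\ge1$, both claims follow.

(iii) We have $\|g\|^2=m^2\alpha^2(2+R^{-2})$. Also $m(\Phi+1)\le2(F+1)$ because $\theta\le1/2$. Therefore
$$t\ge\frac{\gamma(F+1)}{6m}\ge a(\Phi+1)\ge a\max\{1,r\},$$
where the last step uses $\Phi\ge0$ and $\Phi\ge r+u/R\ge r-1$. Before projection, the new point is
$$\tilde y=(r-t)\hat y-te_{k+1},\qquad \tilde u=u-\zeta t/R,\qquad \tilde r=\sqrt{(r-t)^2+t^2}. \tag{10}$$
In particular, $\tilde r\ge t$, $\tilde r>|r-t|$ and $\tilde r\ge r/\sqrt2$.

We have $\nu_k(\tilde y)=|r-t|-t<\tilde r$. For $j<k$, we have $\nu_j(\tilde y)=\nu_j((r-t)\hat y)$. If $t\le r$, this is at most $r-t<\tilde r$. If $t>r$, it is at most $\sqrt2(t-r)<\tilde r$.

If the first branch is selected, comparing the branches gives $r\le3$. Then
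$$R|\tilde u|\le r+3k+t\le\tilde r+3(k+1).$$
On the second branch,
$$R|\tilde u|=\big|R|u|-t\big|\le\max\{r+3k-t,\ t\}\le\tilde r+3k.$$

Projection multiplies the point by a factor in $(0,1]$. It preserves the support, the strict inequalities for $\nu_j$, and the bound on $u$. If it is inactive, then $r^+=\tilde r\ge t\ge a$. If it is active, then $\|x^+\|=R$ and $|u^+|\le1+b\le R/2$, so $r^+\ge R/2\ge a$. In both cases $r^+\ge r/2$. ∎

### 2.2 Intuitive Explanation

A level lying $\delta$ below $f^\star$ forces steps of length at least of order $\delta/G$. Each subgradient has a large component in a new coordinate. No admissible step can therefore land much closer than $\delta/G$ to the $u$-axis, and the objective gap stays at least of order $\delta$.

Near the axis, all subgradients share a slope of order $\delta/D$ in the direction $u$. This small slope makes every linearization low at the distant point $z$, so no better level can be certified.

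The same slope moves the iterate by only about $\delta^2/(G^2D)$ per step. The growth condition does not interfere until the iterate has moved about $\rho(\delta)$, which takes order $G^2D\rho(\delta)/\delta^2$ steps. A method might try a very long step to move $u$ faster. The second branch of $\Phi$ undoes that displacement on the way back.

### 2.3 Lower Bound Proof

**Theorem 2.3.** *For each $\gamma\in(0,2]$ there is $c>0$ with the following property. Let $G,D>0$, $0<\varepsilon\le cGD$ and $\delta_0\ge\varepsilon/c$.*

*(a) Let $h$ be a growth function that is $(G/384)$-Lipschitz on $[0,D]$. There is a problem on a ball of diameter $D$, with initial level gap $\delta_0$ and satisfying Assumptions 1.1 and 1.2(a), on which every run obeying (6) has*
$$N(\varepsilon)\ge c\,\frac{G^2D\rho(\varepsilon)}{\varepsilon^2}.$$

*(b) For $h=0$, where the bound is $cG^2D^2/\varepsilon^2$, the problem can be chosen so that $f(x)-f^\star\ge(G/384)\operatorname{dist}(x,\mathcal X^\star)$.*

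*Proof.* We construct a normalized function $f_0$ and set $f(x)=Vf_0(x/W)$, scaling the ball and the starting point by $W$. This scaling preserves (2) and (6). Take
$$V=\frac{16\varepsilon}a,\qquad W=\frac{24V}G,\qquad R=\frac D{2W},\qquad\theta=\frac1R. \tag{11}$$
For small $c$ we have $R\ge4$. In normalized units, the accuracy is $a/16$ and the permitted subgradient norm is $24$. The function $\Phi$ is $3$-Lipschitz and vanishes at the origin. Hence subgradients of $F$ on the ball have norm at most $3(1+6\theta R)=21$.

(a) Let $b=a\rho(\varepsilon)/(8W)\le aR/4$ and $h_0(t)=h(Wt)/V$. Then $h_0(b)\le a/16$, and $h_0$ is $(1/16)$-Lipschitz on $[0,2R]$. Define
$$f_0(x)=\max\{F(x),\ a/4+h_0(\|x\|)\}.$$
Its minimum is $a/4$, attained at the origin, and both assumptions hold. At a regular point $\|x\|\le2r+b$, so
$$a/4+h_0(\|x\|)\le5a/16+r/8<r/2\le F(x).$$
Thus $f_0=F$ near every regular point, and we use the oracle of $F$ there. The objective gap at such a point is at least $a/4>a/16$.

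For small $c$ we have $\delta_0\ge2V$, so the normalized initial level is at most $-1$. Suppose that $x^i$ is $i$-regular for all $i\le k$, where $k<T$. Evaluating the linearizations at $z\in\mathcal X$ gives $\Lambda_k\le-1$ by Lemma 2.2(ii). Then (6) and Lemma 2.2(iii) show that $x^{k+1}$ is $(k+1)$-regular. By induction,
$$N(\varepsilon)\ge T+1>\frac{bR}3=\frac{aD\rho(\varepsilon)}{48W^2}.$$
Since $W=384\varepsilon/(aG)$, this is the stated bound.

(b) Take $b=aR/8$, $S=\{0\}\times[-b,b]$, and
$$f_0=\max\{F,\ a/4+\operatorname{dist}(\cdot,S)/16\}.$$
On $S$ we have $\Phi\le a/8$ and $F\le a/4$. So $S$ is the solution set, and the required growth holds after scaling. At a regular point $\operatorname{dist}(x,S)\le2r$, so again $f_0=F$ nearby. The same induction gives $N(\varepsilon)>aR^2/24$. ∎

The problem has dimension $T+3$ and does not depend on the stepsizes. The bound therefore holds for every realization of a randomized rule that obeys (6).

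## 3 Lower Bounds with Strong Convexity and Smoothness

The function $F$ is neither smooth nor strongly convex. We show that its convexity inequalities have enough slack along a run to fit such a function to the same data. In this section we also require
$$s^k\le2\,\frac{f(x^k)-\bar f_0}{\|g^k\|^2}, \tag{12}$$
which holds for (3) whenever $\gamma_k\le2$ and $\bar f_k\ge\bar f_0$.

### 3.1 Slack in the Convexity Inequalities

Consider a run on $\max\{F,a/4\}$ that obeys (6) and (12), with $-\theta R^2\le\bar f_0\le-1$. As in Theorem 2.3, $x^k$ is $k$-regular for $0\le k\le T$. Attach the index $k$ to the quantities of Lemma 2.2, and write $F_k=F(x^k)$ and $\Phi_k=\Phi(x^k)$. Add an index $\star$ with data $x^\star=0$, $g^\star=0$, $F_\star=a/4$ and $r_\star=0$.

**Lemma 3.1.** *Let $\beta=a^2/200$ and $c_0=a\beta/128$. For distinct $j,k\in\{0,\dots,T,\star\}$, with $r=\max\{r_j,r_k\}$,*
$$E_{jk}:=F_k-F_j-(g^j)^\top(x^k-x^j)\ge c_0(1+\theta r^2).$$

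*Proof.* If one index is $\star$, parts (i) and (ii) of Lemma 2.2 give $E_{jk}\ge a/4+\theta r^2/4$. For the other pairs,
$$E_{jk}=m_j\big(\Phi_k-\ell_j(x^k)\big)+\theta(\Phi_k-\Phi_j)^2.$$
We have $(v^j)^\top\hat y^k\le\nu_j(\hat y^k)\le1$. Bounding $\Phi_k$ below by the branch selected at $x^j$ and using (9) gives
$$E_{jk}\ge m_jr_k\big(1-(v^j)^\top\hat y^k\big)+\theta(\Phi_k-\Phi_j)^2,\qquad m_j\ge1+\theta r_j. \tag{13}$$

**Angles.** By (10),
$$\hat y^{i+1}=p_i\hat y^i-\sqrt{1-p_i^2}\,e_{i+1},\qquad p_i=(r_i-t_i)/\tilde r_i>-1/\sqrt2.$$
If $p_i\ge0$, then $\tilde r_i\le r_i$, so $\sqrt{1-p_i^2}=t_i/\tilde r_i\ge a$. Hence $|p_i|\le1-\beta$ for every $i$. It follows that $(v^j)^\top\hat y^k\le1-\beta$ in each of these cases:

- If $j>k$, the inner product equals $p_k\cdots p_{j-1}$.
- If $j=k-1$, it equals $p_j-\sqrt{1-p_j^2}$.
- If $j\le k-2$ and $p_{k-1}\ge0$, it equals $p_{k-1}(v^j)^\top\hat y^{k-1}\le p_{k-1}$.
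- If $j\le k-3$ and $p_{k-1}<0$, it equals $p_{k-1}p_{k-2}(v^j)^\top\hat y^{k-2}$, where $|p_{k-1}|\,\|v^j\|\le1$.

The remaining case, which we call exceptional, is $j=k-2$ with $t_{k-1}>r_{k-1}$. There $\tilde r_{k-1}\ge(2t_{k-1}-r_{k-1})/\sqrt2$, so
$$(v^j)^\top\hat y^k\le\sqrt2\,|p_{k-1}|\le1-\frac{r_{k-1}}{2t_{k-1}}. \tag{14}$$
We also need the following consequence of (12):
$$t_i\le\frac{F_i+\theta R^2}{m_i}\le\Phi_i+\frac{R^2}{r_i}\le\frac{3R^2}{r_i}. \tag{15}$$

**Proof that $E_{jk}\ge\beta\theta r^2/64$.** If $\min\{r_j,r_k\}<r/8$, Lemma 2.2(i) gives $|\Phi_k-\Phi_j|\ge r/4$, and (13) suffices.

Suppose instead that both radii are at least $r/8$. In the exceptional case, $r_k\le8r_{k-2}\le16r_{k-1}$. If the projection at step $k-1$ is inactive, then $t_{k-1}\le r_k\le16r_{k-1}$. If it is active, then $R\le2r_k\le32r_{k-1}$, and (15) gives $t_{k-1}\le3072\,r_{k-1}$. Since $\beta\le1/7200$, (14) shows that the inner product is at most $1-\beta$ in the exceptional case too. Now (13) gives $E_{jk}\ge\beta\theta r_jr_k\ge\beta\theta r^2/64$.

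**Proof that $E_{jk}\ge a\beta/64$.** Outside the exceptional case, $E_{jk}\ge\beta r_k\ge a\beta$. In the exceptional case with inactive projection, $r_k\ge t_{k-1}$, so (13) and (14) give $E_{jk}\ge r_{k-1}/2\ge a/2$. With active projection, $\theta r^2\ge R/4\ge1$, and the preceding bound applies.

Averaging the two bounds proves the lemma. ∎

### 3.2 Lower Bound Proof

We use the interpolation theorem of Taylor, Hendrickx and Glineur [14, Theorem 4]. Let $0\le\sigma_0<L_0$. Finitely many triples $(x^k,g^k,F_k)$ are the points, gradients and values of a $\sigma_0$-strongly convex function with $L_0$-Lipschitz gradient if and only if, for all $j,k$,
$$E_{jk}\ge\frac{\|g^j-g^k\|^2/L_0+\sigma_0\|x^j-x^k\|^2-2(\sigma_0/L_0)(g^j-g^k)^\top(x^j-x^k)}{2(1-\sigma_0/L_0)}. \tag{16}$$

**Theorem 3.2.** *For each $\gamma\in(0,2]$ there is $c>0$ with the following property. Fix a deterministic rule that accesses $f$ only through the oracle answers at its iterates, and obeys (6) and (12) on every convex problem with $\bar f_0<f^\star$. Let $\varepsilon,D>0$ and $\sigma\ge0$. Put $\rho(\varepsilon)=\min\{D,\sqrt{2\varepsilon/\sigma}\}$, read as $D$ if $\sigma=0$.*

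*(a) If $\sigma D\le cG$ and $\varepsilon/c\le\delta_0\le cGD$, there is a $\sigma$-strongly convex problem satisfying Assumption 1.2(a) on which $N(\varepsilon)\ge cG^2D\rho(\varepsilon)/\varepsilon^2$.*

*(b) If $\sigma\le cL$ and $\varepsilon/c\le\delta_0\le cLD^2$, there is a $\sigma$-strongly convex problem satisfying Assumption 1.2(b) on which $N(\varepsilon)\ge cLD\rho(\varepsilon)/\varepsilon$.*

*In both cases, $\mathcal X$ is a ball of diameter $D$ and the initial level gap is $\delta_0$.*

*Proof.* Put $V=16\varepsilon/a$, $L_0=648/c_0$ and $R=D/(2W)$. In (a), take $W=24V/G$ and $\theta=1/R$. In (b), take $W=\sqrt{L_0V/L}$ and $\theta=1/2$. Set
$$b=c_0\rho(\varepsilon)/W\le aR/4,\qquad\sigma_0=\sigma W^2/V.$$

The quantity $\theta R^2V$ equals $GD/48$ in (a) and $LD^2/(8L_0)$ in (b). The ratio $\sigma_0/\theta$ equals $12\sigma D/G$ and $2L_0\sigma/L$, respectively. Also $\sigma_0b^2\le c_0^2a/8$. For small $c$, the hypotheses therefore give
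$$R\ge4,\qquad2V\le\delta_0\le\theta R^2V,\qquad\sigma_0\le\frac{c_0}{64}\min\{\theta,b^{-2}\}.$$

Run the rule on $V\max\{F(x/W),a/4\}$ and pass to normalized units. The initial level lies in $[-\theta R^2,-1]$, so Lemma 3.1 applies. Since $\|x^k\|\le2r_k+b$, for $j\ne k$ we get
$$\sigma_0\|x^j-x^k\|^2\le\sigma_0(32r^2+8b^2)\le E_{jk}/2. \tag{17}$$

In case (a), define
$$f_0(x)=\max_{j\in\{0,\dots,T,\star\}}\Big\{F_j+(g^j)^\top(x-x^j)+\frac{\sigma_0}2\|x-x^j\|^2\Big\}.$$
This function is $\sigma_0$-strongly convex. By (17), only piece $k$ is active at $x^k$. Its subgradients on the ball have norm at most $21+2\sigma_0R\le24$.

In case (b), $\|g^k\|\le3(1+2r_k)$, so
$$\|g^j-g^k\|^2\le36(1+2r)^2\le324(1+\theta r^2)\le L_0E_{jk}/2.$$
Moreover, $(g^j-g^k)^\top(x^j-x^k)=E_{jk}+E_{kj}\ge0$ and $\sigma_0\le L_0/2$. Together with (17), these facts imply (16). Let $f_0$ be the resulting interpolant.

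In either case, $f(x)=Vf_0(x/W)$ belongs to the required class. The data at $\star$ show that the origin is a global minimizer with value $aV/4$. The oracle answers at $x^0,\dots,x^T$ are unchanged, so the deterministic rule generates the same points on $f$. Each has objective gap at least $aV/4>\varepsilon$. Hence
$$N(\varepsilon)>\frac{bR}3=\frac{c_0D\rho(\varepsilon)}{6W^2},$$
and substituting $W$ gives both bounds. ∎

## 4 Matching Upper Bounds for Decision-Guided Level Adjustment

### 4.1 Two Detectors

A *phase* is a maximal sequence of iterations with the same level. Its *gap* is $\delta=f^\star-\bar f_k$. Detector F below is the PSVD restricted to $\mathcal X$. Detector A uses the familiar idea of a surrogate constraint (cf. [7]). It needs $O(n)$ memory and one linear minimization over $\mathcal X$ per iteration.

**Algorithm 4.1: PSADLA with a Detector Restricted to the Feasible Set**

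**Step 1 (Initialization).** Choose $x^0\in\mathcal X$, $\bar f_0<f^\star$, $0<\gamma<\bar\gamma<2$, and one of the two detectors.

**Step 2 (Update).** Apply (2) and (3) with $\gamma_k=\gamma$.

**Step 3 (Detection).**

- *Detector F* tests whether some $x\in\mathcal X$ satisfies all inequalities (4) of the current phase.
- *Detector A* tests whether some $x\in\mathcal X$ satisfies their sum over the current window, with weights $s^k$. A window starts at the beginning of each phase. A new one starts at iteration $k$ whenever $f(x^k)-\bar f_k$ is at most half its value at the start of the current window.

**Step 4 (Level adjustment).** If the test finds no such $x$, apply (5). Otherwise keep the level. Increase $k$ and go to Step 2.

Both detectors give valid levels, by the argument of [1, Theorem 2.3]. Indeed, infeasibility means that $x^\star$ violates (4) at some iteration $i$ of the phase. Then $\Delta_i\le(g^i)^\top(x^i-x^\star)<q(\Delta_i+\delta)$, so the new gap satisfies
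$$\delta'=q\delta-(1-q)\min_i\Delta_i\in(0,q\delta]. \tag{18}$$
By Lemma 2.1, Algorithm 4.1 obeys (6). It also obeys (12), so both lower-bound theorems apply to it.

### 4.2 Convergence Proof

Put $M(t)=G^2$ under Assumption 1.2(a) and $M(t)=2Lt$ under Assumption 1.2(b). Then $\|g^k\|^2\le M(\Delta_k)$. Define
$$B(t)=\frac{D\rho(t)M(t)}{t^2},\qquad K=\max\Big\{1,\frac{2\gamma}{2-\gamma}\Big\},$$
$$c_1=\frac{\gamma(2-\gamma)}2,\qquad c_2=\gamma^2\Big(\frac2{\bar\gamma}-1\Big).$$
Convexity of $h$ gives $\rho(\lambda t)\le\lambda\rho(t)$ for $\lambda\ge1$. Consequently $B$ is nonincreasing. Monotonicity of $\rho$ and $M$ gives $B(t/\lambda)\le\lambda^2B(t)$.

**Lemma 4.1.** *Let $\tau>0$. At most $2B(\tau)/c_1$ consecutive iterations can satisfy $\Delta_k>\tau\ge K(f^\star-\bar f_k)$.*

*Proof.* Let $d_k=\|x^k-x^\star\|$ and $\delta=f^\star-\bar f_k$. At such an iteration $\gamma\delta\le(2-\gamma)\Delta_k/2$, so
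$$d_k^2-d_{k+1}^2\ge s^k\big(2\Delta_k-\gamma(\Delta_k+\delta)\big)\ge c_1\frac{\Delta_k^2}{M(\Delta_k)}.$$
Since $d_{k+1}\le d_k\le\rho(\Delta_k)$,
$$d_k-d_{k+1}\ge\frac{c_1D}{2B(\Delta_k)}\ge\frac{c_1D}{2B(\tau)}.$$
The total decrease is at most $D$. ∎

**Lemma 4.2.** *Let $i<j$ lie in one phase with gap $\delta$, and let $\Delta_i,\Delta_j\le\lambda\delta$ with $\lambda\ge1$. For Detector A, suppose that $i$ starts the window containing $j$. Then $j-i\le4\lambda B(\delta)/c_2$.*

*Proof.* The test at iteration $j-1$ was feasible. For either detector, some $z\in\mathcal X$ therefore satisfies
$$\sum_{k=i}^{j-1}s^k(g^k)^\top(x^k-z)\ge\frac1{\bar\gamma}\sum_{k=i}^{j-1}(s^k)^2\|g^k\|^2.$$
Also,
$$(s^k)^2\|g^k\|^2\ge\frac{\gamma^2(\Delta_k+\delta)^2}{M(\Delta_k+\delta)}\ge\frac{\gamma^2\delta^2}{M(\delta)}.$$
Summing $\|x^{k+1}-z\|^2\le\|x^k-s^kg^k-z\|^2$ over $i\le k<j$ yields
$$(j-i)\frac{c_2\delta^2}{M(\delta)}\le\|x^i-z\|^2-\|x^j-z\|^2\le2D\|x^i-x^j\|\le4\lambda D\rho(\delta).$$
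The last step holds because both points are within $\rho(\lambda\delta)$ of $x^\star$. ∎

**Theorem 4.3.** *Suppose Assumptions 1.1 and 1.2 hold. In case (b), take $h(t)=\sigma t^2/2$ with $\sigma\ge0$. With either detector, and for every $\varepsilon>0$, Algorithm 4.1 reaches $g^k=0$ or*
$$\Delta_k\le\varepsilon\quad\text{and}\quad f^\star-\bar f_k\le\varepsilon$$
*within $C\big(B(\varepsilon)+\log(2+\delta_0/\varepsilon)\big)$ iterations. The constant $C$ depends only on $\gamma$ and $\bar\gamma$.*

*Proof.* We first show that a phase with gap $\delta$ has length $O(1+B(\delta))$. Lemma 4.1 bounds the part before its first iteration $i_0$ with $\Delta_{i_0}\le K\delta$. It bounds the whole phase if there is no such iteration.

For Detector F, Lemma 4.2 bounds the part from $i_0$ to the last iteration with $\Delta_k\le K\delta$. Lemma 4.1 bounds the remainder.

For Detector A, the window containing $i_0$ starts with $\Delta+\delta\le2(K+1)\delta$. This starting value at least halves with each new window and never falls below $\delta$. So at most $1+\log_2(2K+2)$ windows remain, and each starts with $\Delta\le\lambda\delta$, where $\lambda=2K+1$. In each window, Lemma 4.2 bounds the part up to the last iteration with $\Delta_k\le\lambda\delta$. Lemma 4.1 bounds the remainder.

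By (18), there are $O(\log(2+\delta_0/\varepsilon))$ phases with gap above $\varepsilon/K$. Listed backwards, their gaps are at least $(\varepsilon/K)q^{-i}$ for $i=0,1,\dots$. In both cases of the theorem, $B(\lambda t)\le B(t)/\sqrt\lambda$ for $\lambda\ge1$. The sum of $B(\delta)$ over these phases is thus at most $K^2B(\varepsilon)/(1-\sqrt q)$.

Afterwards the gap is at most $\varepsilon/K$. Lemma 4.1 with $\tau=\varepsilon$ gives $\Delta_k\le\varepsilon$ after at most $2B(\varepsilon)/c_1$ further steps. ∎

In the parameter ranges of Theorems 2.3 and 3.2, we have $B(\varepsilon)\ge GD/\varepsilon$ in the Lipschitz case and $B(\varepsilon)\ge\sqrt{LD^2/\varepsilon}$ in the smooth case. The logarithm is therefore absorbed when $\delta_0\le GD$ or $\delta_0\le LD^2$, respectively. This proves the table in the Introduction, where the last row uses $h=0$.

## 5 Examples in the Plane

### 5.1 The Detector Needs the Feasible Set

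In [1], the PSVD is posed over $\mathbb R^n$, and adding further valid constraints is optional. The next example shows that the convergence result [1, Theorem 2.6] fails for that formulation.

**Proposition 5.1.** *For any $0<\gamma<\bar\gamma<2$, there is a piecewise linear problem on a rectangle on which PSADLA, with its detector posed over $\mathbb R^2$, keeps a constant level and a constant positive objective gap.*

*Proof.* Let $f(x)=|x_1-1|+x_2$ and $\mathcal X=[0,2]\times[0,1]$, so that $f^\star=0$. Take $\bar f_0=-1$, $p=\gamma/(4-\gamma)\in(0,1)$ and $x^0=(1+p,0)$.

At $(1\pm p,0)$, the subgradient is $(\pm1,1)$ and the stepsize is $\gamma(p+1)/2=2p$. The iterates therefore alternate between these two points, where $f=p$. Both resulting inequalities (4) hold at $(1,-t)$ for large $t$, so the level never changes. ∎

The gap in [1] is in its Proposition 2.4, whose proof applies the projection inequality at a solution of the PSVD that may lie outside $\mathcal X$. Adding $x\in\mathcal X$ to the detector repairs that step.

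### 5.2 The Rate Depends on the Diameter

**Proposition 5.2.** *Fix $0<\gamma<\bar\gamma<2$ and put $\lambda_0=\gamma/(2-\gamma)$. There is $R_0$, depending only on $\gamma$, such that the following holds for $0<\mu\le1/16$ and $R\ge R_0/\mu$. There are a convex $2$-Lipschitz function on $\mathbb R^2$ with $f(x)-f(0)\ge\mu\|x\|$, and initial data with $\|x^0\|\le2\lambda_0$ and $\delta_0\le1+\lambda_0$, for which PSADLA has*
$$N(\lambda_0/5)>\frac R{32\mu}.$$
*This holds on every closed convex $\mathcal X$ containing the disc of radius $R$ about the origin, whether or not the detector includes $\mathcal X$.*

*Proof.* Put $\eta=1/R$. At $\eta=0$, the equation
$$\gamma(1+\lambda)(1+\lambda\eta^2)=2\lambda(1+\eta^2)$$
has the simple root $\lambda_0$. For large $R_0\ge1+\lambda_0$, it therefore has a root $\lambda\in[\lambda_0/2,2\lambda_0]$. Let $\omega=\gamma(1+\lambda)/(1+\eta^2)$, so that $\omega(1+\lambda\eta^2)=2\lambda$. Enlarging $R_0$ ensures $\eta^2\omega<1$. Define
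$$f(y,u)=\max\{|y|+\eta u,\ \lambda/4+\mu\|(y,u)\|\},\qquad x^0=(\lambda,0),\qquad\bar f_0=-1.$$

First consider unprojected steps on $|y|+\eta u$ with level $-1$, and put $H_k=1+\eta u_k$. If $|y_k|=\lambda H_k$, then $s^k=\omega H_k$ and
$$H_{k+1}=(1-\eta^2\omega)H_k,\qquad|y_{k+1}|=(\omega-\lambda)H_k=\lambda H_{k+1}.$$
Thus $0<H_k\le1$ and $|u_k|\le2\lambda k/R$.

For $k\le R/(32\mu)$, it follows that $|u_k|\le\lambda/(16\mu)$ and $\eta|u_k|\le\min\{1,\lambda\}/8$. These points lie in the disc. At each of them, the first branch of $f$ is at least $3\lambda/4$ and the second is at most $3\lambda/8$.

The point $z=(0,-R)$ satisfies every inequality (4), because $(g^k)^\top(x^k-z)=f(x^k)+1$. So the level does not change, and these points are the actual iterates. Since $f^\star=\lambda/4$, their objective gaps are at least $\lambda/2>\lambda_0/5$. ∎

On the disc, rescaling shows that PSADLA needs order $G^2D/(\mu\varepsilon)$ iterations already in dimension two. For $\mathcal X=\mathbb R^2$, fix $\mu=1/16$ and let $R\to\infty$. Then $N(\varepsilon)$ is unbounded, although $G$, $\mu$ and $\varepsilon$ are fixed and the initial distance and level gap stay bounded.

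## 6 Conclusions

On the classes studied here, the worst-case complexity of the Polyak stepsize with certified levels is $\Theta(G^2D\rho(\varepsilon)/\varepsilon^2)$ in the Lipschitz case and $\Theta(LD\rho(\varepsilon)/\varepsilon)$ in the smooth case. PSADLA attains these orders once its detector includes the feasible set, and one aggregated inequality is enough. No detector based on convexity and the observed data restores Polyak's worst-case linear rates.

The results have several limitations. They are worst-case statements and are compatible with the fast convergence observed in [1]. The general lower bounds need high dimension, their constants are not optimized, and they vanish as $\gamma\to0$. Theorem 3.2 is proved only for deterministic rules, and Theorem 4.3 only for exact subgradients.

Within the scope of the theorems, a faster method must allow uncertified levels, let its relaxation factors become small, use further information about $f$, or change the update (2). It remains to determine whether momentum changes the exponents, and what the best certified rule achieves in fixed dimension.

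## References

[1] A. Liu, M. A. Bragin, X. Chen and X. Guan. Accelerating level-value adjustment for the Polyak stepsize. arXiv:2311.18255, version dated June 2025.

[2] M. A. Bragin and E. L. Tucker. Surrogate "level-based" Lagrangian relaxation for mixed-integer linear programming. arXiv:2203.04514, 2022.

[3] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[4] E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

[5] J.-L. Goffin and K. C. Kiwiel. Convergence of a simple subgradient level method. *Math. Program.* 85, 1999.

[6] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. *Math. Program.* 69, 1995.

[7] K. C. Kiwiel. The efficiency of subgradient projection methods for convex optimization, Parts I and II. *SIAM J. Control Optim.* 34, 1996.

[8] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

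[9] C. Ouyang, Y. Xiong, J. Xu, K. You and Y. Shi. Adaptive Polyak stepsize with level-value adjustment for distributed optimization. arXiv:2603.09097, 2026.

[10] F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219, 2025.

[11] C. He, W. Gao, B. Jiang, M. Udell and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

[12] A. L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.

[13] K. Weraarchakul and Y. Zheng. Distance-certified Polyak-type stepsizes for subgradient methods under Hölder growth. arXiv:2611.19788, 2026.

[14] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
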